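# The Memory Cost of Evasion-Resistant Outlier Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory an outlier detector needs when the outliers come from an attacker who can probe it. We show that the answer is governed by one quantity, the *confined entropy* $\mathcal E$. This is the least rate at which the noise in the normal data can raise the entropy of a distribution supported in the tolerance region. Our results cover every norm with Gaussian noise, and every translation-invariant metric on a finite abelian group with random-walk noise.

On data with $k$ clusters, one polynomial-time black-box attack forces every detector with a fixed state of size $m$ to have Type I and Type II errors summing to at least $1-m/(k\mathcal E)$, up to lower-order terms. Conversely, memory $O(k\mathcal E)$ plus logarithmic terms, with $\mathcal E$ taken at about half the radius, resists exponentially many probes. In a normed space, this identifies the optimal memory with a principal Dirichlet eigenvalue. On bit strings, it shows that robust hashing for approximate Hamming distance costs as much, to leading order, as recovering the difference exactly. Finally, a detector can beat these bounds only if it keeps rewriting its state.

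## 1 Introduction

We consider outlier detection on devices that cannot store their training data. A typical example is a smart device that screens network traffic using a small summary of its normal traffic. For this setting, Suk and Kpotufe (2025) proposed SONAR, a one-pass variant of the One-Class SVM whose summary is a weight vector over random Fourier features. They control its Type I error (false alarms). For the Type II error (missed outliers) they give a margin bound, and they ask for direct bounds under various outlier models.

In security applications, the relevant outliers are adversarial. An attacker can submit inputs, see which of them raise alarms, and then craft an input that is far from all normal data but is accepted. We ask:

> How much must a detector remember in order to keep both errors small against such an attacker?

Counting arguments show that a small detector must accept some outliers. They do not show that anyone can find them, and a secret key or a nonlinear hash might hide them. For noiseless data this works: a keyed Bloom filter resists efficient attackers at essentially no extra cost (Naor and Yogev, 2015).

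We show that noise changes the answer, and we determine by how much. A detector must accept noisy copies of normal points, so its acceptance rate under noise varies slowly. An attacker can follow this rate with a random walk. To confine the walk, the detector must store about as much information as the noise creates.

### 1.1 Contributions

(a) We give a single polynomial-time attack on all detectors whose state is fixed after training (Theorem 3). It yields a direct tradeoff between Type I error, Type II error and memory. It assumes nothing about the detector's design, secret randomness or computing power.

(b) We give a one-pass detector whose memory matches this bound for fixed error levels, up to a factor of about two in the tolerance radius (Theorem 6). For every norm, the two bounds agree up to a constant factor and additive logarithms (Corollary 7).

(c) We compute the memory cost for standard outlier models (Proposition 8). For Euclidean distance, tolerance $R$ and noise covariance $\Sigma$, it is of order $(\operatorname{tr}\Sigma^{1/2})^2/R^2$ per cluster.

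(d) We deduce an unconditional lower bound for robust property-preserving hashing of gap Hamming distance (Corollary 9). Its leading constant is optimal for black-box attackers.

(e) We show that any smaller detector must keep updating its state for as long as it is deployed (Corollary 10). On bit strings, a recent streaming algorithm shows that such updates reduce the memory to polylogarithmic per cluster (Proposition 11).

## 2 Related Works

**Compressed Detectors and Evasion.** Yang et al. (2022) and Suk and Kpotufe (2025) compress the kernel One-Class SVM. The query attacks of Lowd and Meek (2005) and Nelson et al. (2012) provably evade classifiers with a linear boundary or a convex class. Random walks and acceptance rates under noise are used as attack heuristics by Brendel et al. (2018) and Ilyas et al. (2018). Chen et al. (2019) propose stateful defenses against such attacks. Bubeck and Sellke (2021) prove that smooth interpolation requires many parameters, and Garg et al. (2022) construct tasks where fewer parameters suffice against efficient attackers.

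**Attacks on Sketches.** Hardt and Woodruff (2013) broke all low-dimensional linear sketches of the Euclidean norm. Later work treats integer sketches (Gribelyuk et al., 2025) and obtains nearly optimal query counts (Ahmadian et al., 2025; Cohen and Stemmer, 2026). These attacks rely on linearity and force an error in either direction. We need an error in one direction, a missed outlier, from a detector that is allowed a constant rate of false alarms. Our aim is the memory threshold in general geometries, and we do not optimize the query count.

**Robust Hashing.** Boyle et al. (2019) introduced hash functions that preserve gap Hamming distance against efficient attackers. For the exact threshold predicate, nearly optimal sizes are known (Fleischhacker et al., 2022; Holmgren et al., 2022). The lower bounds there hold even without an attacker, so they cannot extend to a constant-factor gap, where constant-size hashes exist (Kushilevitz et al., 2000). Bogdanov et al. (2025) give a Euclidean construction under a hardness assumption.

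**Techniques.** The exponential identity behind Lemma 4 is a form of the fluctuation relation of Sagawa and Ueda (2010). Our detector is a Wyner–Ziv code (Wyner and Ziv, 1976), built from Poisson processes as in Li and El Gamal (2018) and Li and Anantharam (2021). Dirichlet ground states were used for randomized rounding and partitioning by Kindler et al. (2008), Alon and Klartag (2009) and Naor (2024). The main new step is Lemma 5, which turns any trap for the attacker's walk into a distribution with low entropy production.

## 3 Setup and Background

### 3.1 Preliminaries

Logarithms are natural unless a base is shown, and $C$ denotes a universal constant. Data lie in an abelian group $G$ with a translation-invariant metric $\|x-y\|$. We write $B_\rho=\{x:\|x\|\le\rho\}$. We consider two families of noise distributions $\nu_t$, indexed by a level $t$.

- **Walk model.** $G$ is finite and $S=-S$ is a nonempty subset. The law $\nu_t$ is that of a sum of $t$ independent uniform elements of $S$. The levels are $t\in\{0,\dots,N-1\}$.
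- **Gaussian model.** $G=\mathbb R^D$ carries an arbitrary norm, and $\nu_t=\mathcal N(0,t\Sigma)$ with $\Sigma\succ0$. The levels are $t\in[0,1]$.

A *normal distribution of data* has prototypes $c_1,\dots,c_k\in G$. A normal point is $c_I+\xi$, where the pair $(I,t)$ has an arbitrary law and $\xi\sim\nu_t$ given $(I,t)$. A point is an *outlier* if its distance to every prototype exceeds the tolerance $R$.

**Assumption 1.** For some $r>0$ and $\eta\le1/4$, we have $\nu_t(B_r)\ge1-\eta$ at every level $t$. In the walk model, there is also room for $k$ clusters: $(k-1)|B_{2R+2r+\ell}|\le\eta|G|$, where $\ell=\max_{s\in S}\|s\|$.

We measure the size of the problem by

$$L=2+N+|S|+\log|B_{R+2r}|\qquad\text{or}\qquad L=2+D+\log\operatorname{vol}(\Sigma^{-1/2}B_{R+2r}),$$

in the two models respectively.

**Definition 1 (Frozen Detector).** A detector with memory $m$ has a secret seed $\omega$, independent of the data, and a state $w$ taking at most $e^m$ values. The state may depend arbitrarily on the seed and the training data. The detector is *frozen* if it accepts each query $x$ with a probability $a(x)=a_{\omega,w}(x)$, using fresh coins and leaving $w$ unchanged.

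The seed is not charged to the memory. Our lower bound holds even if the prototypes are revealed during training.

An attacker knows the prototypes and the algorithm, but not $\omega$ or $w$. It makes adaptive queries, sees whether each is accepted, and outputs a point $\hat X$. The errors are

$$\mathrm{err}_{\rm I}=\mathbb P(\text{a fresh normal point is rejected}),\qquad \mathrm{err}_{\rm II}=\mathbb P(\hat X\text{ is an outlier and is accepted}).$$

A detector that ignores its input and tosses a coin already achieves $\mathrm{err}_{\rm I}+\mathrm{err}_{\rm II}\le1$.

### 3.2 Confined Entropy

Let $H$ denote Shannon or differential entropy.

**Definition 2 (Confined Entropy).** In the walk model,

$$\mathcal E(\rho)=N\cdot\min_{\mu:\ \mu(B_\rho)=1}\big[H(\mu*\nu_1)-H(\mu)\big].$$

In the Gaussian model,

$$\mathcal E(\rho)=\inf\Big\{2\int\nabla\psi^\top\Sigma\,\nabla\psi\ :\ \psi\in C_c^\infty(\operatorname{int}B_\rho),\ \int\psi^2=1\Big\}.$$

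The two definitions express the same idea. By de Bruijn's identity, the Gaussian expression is the derivative of $H(\mu*\nu_t)$ at $t=0$ for $\mu=\psi^2$. Its infimum is twice the principal Dirichlet eigenvalue of the Laplacian on $\Sigma^{-1/2}B_\rho$. In particular, $\mathcal E(\rho)=\mathcal E(1)/\rho^2$ for norms. In both models, $\mathcal E$ is nonincreasing.

## 4 A Universal Attack on Frozen Detectors

Our first result limits what any frozen detector can achieve. All proofs are in Appendix A.

**Theorem 3 (Error–Memory Tradeoff).** Under Assumption 1, there is an attacker using at most $L^C$ queries and operations with the following property. For every frozen detector with memory $m$, there is a normal distribution of data on which

$$\mathrm{err}_{\rm I}+\mathrm{err}_{\rm II}\ \ge\ 1-\frac{m/k+C\log L}{\mathcal E(R+2r)}-2\eta. \tag{1}$$

An operation is a group or arithmetic operation, a random draw, or a distance evaluation. The attacker is given the number $\mathcal E(R+2r)$. Any lower bound on this number can replace it throughout.

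Thus, when $m/k$ and $\log L$ are small compared with the confined entropy, the detector does hardly better than a coin toss.

### 4.1 The Attack

Write $\mathcal E=\mathcal E(R+2r)$. We may assume $\mathcal E\ge2$, as otherwise (1) is trivial. Put $\beta=\mathcal E-1$ and $\delta=1/\mathcal E$. In the Gaussian model we change coordinates so that $\Sigma=I$, and we set $\ell=r$.

Let $P_ta(y)=\mathbb E_{\xi\sim\nu_t}\,a(y+\xi)$. The *smoothed acceptance rate* is

$$f=\frac1N\sum_{t=0}^{N-1}P_ta\quad\text{(walk)},\qquad f=\int_\delta^1P_ta\,dt\quad\text{(Gaussian)}.$$

The attack uses the potential $V=\beta f$, which takes values in $[0,\beta]$.

> **Algorithm 1: Smoothed-Acceptance Walk**
>
> **Input:** number of steps $J$, and a time step $h$ in the Gaussian model.
>
> 1. Draw $I$ uniformly from $\{1,\dots,k\}$ and set $Y_0=c_I$.
> 2. For $j=1,\dots,J$:
>    - *Walk model.* Draw $s\in S$ uniformly. Set $Y_j=Y_{j-1}+s$ with probability $\min\{1,e^{V(Y_{j-1}+s)-V(Y_{j-1})}\}$. Otherwise set $Y_j=Y_{j-1}$.
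>    - *Gaussian model.* Obtain $Y_j$ by running $dY=\tfrac12\nabla V(Y)\,du+dW$ from $Y_{j-1}$ for time $h$, where $W$ is Brownian motion.
> 3. Let $\tau$ be the first $j$ with $\|Y_j-Y_0\|>R+r$, or $J$ if there is none.
> 4. Output $\hat X=Y_\tau+\xi$, where $\xi\sim\nu_t$ and the level $t$ is uniform.

We analyze this ideal process first, and simulate it from queries in Appendix A.3.

In the hard instance, the cluster and the noise level of a normal point are independent and uniform. The prototypes are independent and uniform on $G$, or on a sufficiently large cube in the Gaussian model.

### 4.2 Why the Attack Works

The walk is reversible with respect to $e^V$. So it can lose potential only to the extent that the detector holds information about its starting point.

**Lemma 4 (Small Memory Keeps Acceptance High).** On the hard instance,

$$\mathbb E f(Y_\tau)\ge\mathbb E f(Y_0)-\frac{m/k+\log(2J+2)}{\beta}.$$

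Lemma 4 favors a large $\beta$, but a large $\beta$ could trap the walk near a maximum of $f$. The next lemma rules this out for $\beta=\mathcal E-1$, whatever the detector's memory.

**Lemma 5 (No Traps Below the Confined Entropy).** There are choices of $J\le L^C$ and $h$ such that, for every measurable $a:G\to[0,1]$ and every starting point,

$$\mathbb P\big(R+r<\|Y_\tau-Y_0\|\le R+r+\ell\big)\ge1-2\delta.$$

The idea is as follows. A trapped walk settles into a distribution $\mu$ that is locally proportional to $e^V$. Because $f$ averages over noise levels, one step of noise lowers $V$ by at most $\beta/N$ in expectation. One step of noise therefore raises the entropy of $\mu$ by at most about $\beta/N$. This contradicts the definition of $\mathcal E$.

## 5 A Matching Detector

We next show that the confined entropy is also sufficient. The detector rounds each training point to a nearby random codeword, with the rounding error drawn from the minimizer in Definition 2. It stores only a short label of that codeword.

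**Theorem 6 (Evasion-Resistant Detector).** Let $\lambda,\gamma\in(0,1)$, $q\ge1$ and $R>3r$. Suppose Assumption 1 holds with $\eta\le\lambda/16$. There is a frozen detector, trained in one pass on $n=\lceil k/\lambda\rceil$ independent normal points, with memory

$$m\le\frac{Ck}{\lambda^2}\Big(\mathcal E\Big(\frac{R-3r}2\Big)+\log\frac{kqL}{\gamma}\Big).$$

On every normal distribution of data, it has $\mathrm{err}_{\rm I}\le\lambda$. It has $\mathrm{err}_{\rm II}\le\gamma+n\eta$ against every attacker making $q$ queries, regardless of running time.

Let $m^*(q)$ be the least memory of a frozen detector that keeps both errors at most $\lambda$, for all normal distributions of data and all $q$-query attackers.

**Corollary 7 (Characterization of the Optimal Memory).** Fix $\lambda\le1/4$, and let Assumption 1 hold with $\eta\le\lambda^2/(8k)$. For $q\ge L^C$,

$$\tfrac13\,\mathcal E(R+2r)-C\log L\ \le\ \frac{m^*(q)}k\ \le\ \frac C{\lambda^2}\Big(\mathcal E\Big(\frac{R-3r}2\Big)+\log\frac{kq}\lambda\Big).$$

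In the Gaussian model with any norm and $R\ge6r$, the two confined entropies differ by a factor of at most $29$. Hence $m^*(q)=\Theta(k\,\mathcal E(R))$ whenever $\log(kq)$ is at most a sufficiently small constant times $\mathcal E(R)$.

In this regime, a constant factor in memory separates detectors that fall in polynomial time from detectors that survive $e^{\Omega(\mathcal E)}$ queries.

### 5.1 The Cost of Standard Outlier Models

**Proposition 8 (Values of the Confined Entropy).**

1. *Per-feature tolerances.* If $\|x\|=\max_i|x_i|/R_i$ and $\Sigma=\operatorname{diag}(\sigma_i^2)$, then $\mathcal E(1)=\frac{\pi^2}2\sum_i\sigma_i^2/R_i^2$.
2. *Euclidean distance.* For every $\Sigma\succ0$,
$$\frac{(\operatorname{tr}\Sigma^{1/2})^2}{2\rho^2}\le\mathcal E(\rho)\le\frac{\pi^2(\operatorname{tr}\Sigma^{1/2})^2}{2\rho^2}.$$
3. *$\ell_p$ distance.* If $1\le p\le\infty$ and $\Sigma=\sigma^2I$, then $\mathcal E(\rho)=\Theta(\sigma^2D^{1+2/p}/\rho^2)$.
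4. *Hamming distance.* On $\{0,1\}^D$ with single-bit flips as steps, for integers $1\le\rho\le D/2-1$,
$$N\log\frac{D^2}{4(\rho+1)(D-\rho)}\le\mathcal E(\rho)\le N\log\frac D\rho.$$

**Comparing with Known Guarantees for SONAR.** A fixed iterate of SONAR is a frozen detector whose seed is its list of Fourier frequencies. With $d$ features and $b$-bit weights, its memory is $O(db)$. By Theorem 3, it can resist Euclidean evasion only if

$$db=\Omega\big(k(\operatorname{tr}\Sigma^{1/2})^2/(R+2r)^2\big)-O(k\log L).$$

For isotropic noise and a tolerance comparable to the typical noise length, the main term is $\Omega(kD)$. Suk and Kpotufe use about $D\log D$ features, which they derive from uniform approximation of the kernel. Against a probing attacker, this linear dependence on $D$ cannot be removed by a better feature map or any other compression.

### 5.2 Consequence for Robust Hashing

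Consider a seeded hash from $\{0,1\}^D$ to $\{0,1\}^b$, with a rule that reads the seed and two hash values and answers "near" or "far".

**Corollary 9 (A Gap Does Not Help Robust Hashing).** Let $r,R$ be positive integers with $\rho=R+2r\le D/2-1$. Suppose each fixed pair at distance at most $r$ is declared near with probability at least $1-\lambda$, where $\lambda<1/2$. Suppose also that no attacker running in time $D^C$ finds, with probability above $\lambda$, a pair at distance more than $R$ that is declared near. Then

$$b\ge(1-2\lambda)\,r\log_2\frac{D^2}{4(\rho+1)(D-\rho)}-O(\log D).$$

In particular, if $R=O(r)$, $r\to\infty$, $r=o(D)$ and $\lambda\to0$, then $b\ge(1-o(1))\log_2\binom Dr$.

The attacker needs only the near/far answers, so the bound covers both public and secret seeds. Without an attacker, $O(\log(1/\lambda))$ bits suffice for $R\ge2r$ (Kushilevitz et al., 2000).

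For a secret seed and $R\ge r$, the leading constant is optimal. Take a random linear hash with $\lceil\log_2((q+1)|B_r|/\lambda)\rceil$ bits, and answer "near" when the difference of the hashes is the hash of a vector in $B_r$. The answers reveal nothing about the seed until the first error. So a union bound covers $q$ adaptive queries and the final pair.

## 6 Lifelong Updating is Necessary for Small Detectors

We now let a detector rewrite its state after any query. Occasional rewriting does not help.

**Corollary 10 (Updates Cannot Stop).** Let Assumption 1 hold. Consider a detector with memory $m$ that, under every attacker, has Type I error at most $\lambda$ at each moment and changes state at most $u$ times during the first $q$ queries. If $q\ge\lceil(u+1)/\gamma\rceil L^C$, then for some normal distribution of data, some $q$-query attacker achieves

$$\mathrm{err}_{\rm II}\ge1-\lambda-\frac{m/k+C\log L}{\mathcal E(R+2r)}-2\eta-\gamma.$$

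Frequent rewriting does help. The next result is a short application of the robust streaming algorithm of Gribelyuk et al. (2026). It also allows the normal data to change over time.

**Proposition 11 (Lifelong Detection in Small Memory).** Consider $T$ adaptively chosen points of $\{0,1\}^D$ under Hamming distance, where each alarm reveals whether the point was normal. For $\lambda,\gamma\in(0,1)$, there is a detector with memory $k\cdot\operatorname{polylog}(DT/\gamma)$ such that, with probability at least $1-\gamma$:

1. On every interval $\mathcal I$ whose normal points lie within $r$ of some $k$ prototypes, it raises at most $\lambda|\mathcal I|+k$ false alarms.
2. It raises an alarm on every point farther than $4r$ from all normal points of the preceding $\lceil k/\lambda\rceil$ rounds.

When $r$ and $R$ are small constant fractions of $D$, a frozen detector needs memory $\Omega(kD)$. So lifelong updating lowers the dependence on dimension from linear to polylogarithmic, even if the normal data never change. This saving requires secrecy, since an attacker who can read the seed and state can run Algorithm 1 on a copy.

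## 7 Conclusion/Discussion

We showed that the memory needed to resist evasion is set by the entropy that noise creates inside the tolerance region. Below this amount, one attack defeats every frozen detector. A constant factor above it, at about half the radius, a detector withstands exponentially many probes.

Several gaps remain. The two bounds differ by a factor of about two in the radius and by a factor $O(\lambda^{-2})$ in memory. The detector of Theorem 6 uses an unbounded seed and is not computationally efficient. The attack's polynomial has high degree, and its analysis uses a range of noise levels in the normal data. It is also open to characterize the memory of updating detectors in general geometries.

## References

- S. Ahmadian, E. Cohen, U. Stemmer (2025). The cost of compression: tight quadratic black-box attacks on sketches for $\ell_2$ norm estimation. arXiv:2507.16345.
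- N. Alon, B. Klartag (2009). Economical toric spines via Cheeger's inequality. *J. Topol. Anal.*
- A. Bogdanov, A. Rosen, N. Vafa, V. Vaikuntanathan (2025). Adaptive robustness of hypergrid Johnson–Lindenstrauss. arXiv:2504.09331.
- E. Boyle, R. LaVigne, V. Vaikuntanathan (2019). Adversarially robust property-preserving hash functions. *ITCS*.
- H. Brascamp, E. Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*
- W. Brendel, J. Rauber, M. Bethge (2018). Decision-based adversarial attacks. *ICLR*.
- S. Bubeck, M. Sellke (2021). A universal law of robustness via isoperimetry. *NeurIPS*.
- S. Chen, N. Carlini, D. Wagner (2019). Stateful detection of black-box adversarial attacks. arXiv:1907.05587.
- E. Cohen, U. Stemmer (2026). No escape from the quadratic barrier: adaptive attacks on linear $\ell_2$ sketches. arXiv:2610.25008.
- A. Dalalyan (2017). Theoretical guarantees for approximate sampling from smooth and log-concave densities. *J. R. Stat. Soc. B*.
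- N. Fleischhacker, K. G. Larsen, M. Simkin (2022). Property-preserving hash functions for Hamming distance from standard assumptions. *Eurocrypt*.
- S. Garg, S. Jha, S. Mahloujifar, M. Mahmoody, M. Wang (2022). Overparameterization from computational constraints. *NeurIPS*.
- E. Gribelyuk, H. Lin, D. Woodruff, H. Yu, S. Zhou (2025). Lifting linear sketches: optimal lower bounds and adversarial robustness. *STOC*.
- E. Gribelyuk, H. Lin, D. Woodruff, H. Yu, S. Zhou (2026). Adversarial robustness on insertion-deletion streams. arXiv:2602.20854.
- M. Hardt, D. Woodruff (2013). How robust are linear sketches to adaptive inputs? *STOC*.
- J. Holmgren, M. Liu, L. Tyner, D. Wichs (2022). Nearly optimal property preserving hashing. *Crypto*.
- A. Ilyas, L. Engstrom, A. Athalye, J. Lin (2018). Black-box adversarial attacks with limited queries and information. *ICML*.
- G. Kindler, R. O'Donnell, A. Rao, A. Wigderson (2008). Spherical cubes and rounding in high dimensions. *FOCS*.
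- E. Kushilevitz, R. Ostrovsky, Y. Rabani (2000). Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM J. Comput.*
- C. T. Li, V. Anantharam (2021). A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Inf. Theory*.
- C. T. Li, A. El Gamal (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*.
- D. Lowd, C. Meek (2005). Adversarial learning. *KDD*.
- A. Naor (2024). *Extension, separation and isomorphic reverse isoperimetry*. Mem. Eur. Math. Soc.
- M. Naor, E. Yogev (2015). Bloom filters in adversarial environments. *Crypto*.
- B. Nelson et al. (2012). Query strategies for evading convex-inducing classifiers. *JMLR*.
- T. Sagawa, M. Ueda (2010). Generalized Jarzynski equality under nonequilibrium feedback control. *Phys. Rev. Lett.*
- J. Suk, S. Kpotufe (2025). An efficient variant of One-Class SVM with lifelong online learning guarantees. arXiv:2512.11052.
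- A. Wyner, J. Ziv (1976). The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. Inf. Theory*.
- K. Yang, S. Kpotufe, N. Feamster (2022). An efficient One-Class SVM for novelty detection in IoT. *TMLR*.

## Appendix A. Proofs of Theoretical Results

Sections A.1–A.3 use the notation of Section 4.1. We write $|\cdot|$ for the Euclidean norm and first record some elementary facts.

In the walk model, the sum defining $f$ telescopes:

$$f-P_1f=\frac{a-P_Na}{N}\le\frac1N. \tag{2}$$

Also, $\mathcal E\le N\log|S|\le L^2$.

In the Gaussian model, $f$ is smooth with bounded derivatives. We have $|\nabla P_ta|\le t^{-1/2}$, $\|\nabla^2P_ta\|_{\rm op}\le2/t$ and $\partial_tP_ta=\frac12\Delta P_ta$. Integrating over $t$ gives

$$|\nabla V|\le2\beta,\qquad\|\nabla^2V\|_{\rm op}\le2\beta/\delta,\qquad\Delta V=2\beta(P_1a-P_\delta a)\ge-2\beta. \tag{3}$$

Moreover, $B_r$ contains the Euclidean unit ball. Otherwise it would lie in a slab of half-width $1$, whose Gaussian measure is below $3/4$. Hence $B_r$ contains a cube of half-side $D^{-1/2}$, and $\mathcal E\le\pi^2D^2/2$.

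In both models, therefore, $\beta$ and $1/\delta$ are at most $5L^2$.

### A.1 Proof that Small Memory Keeps Acceptance High (Lemma 4)

Let $Z=(\omega,w,I)$, and write $\mathsf I$ for mutual information. The prototypes are independent of each other and of $\omega$, so

$$\mathsf I(Y_0;Z)=\frac1k\sum_{i=1}^k\mathsf I(c_i;\omega,w)\le\frac1k\,\mathsf I(c_1,\dots,c_k;w\mid\omega)\le\frac mk.$$

Let $\pi$ be the prior density of $Y_0$, and let $p(\cdot\mid Z)$ be its posterior density. Put $\iota=\log\big(p(Y_0\mid Z)/\pi(Y_0)\big)$, so that $\mathbb E\iota\le m/k$.

Given $Z$, the sequence $(Y_j)$ is a Markov chain. Its kernel $M$ depends only on $a$ and preserves the measure with density $e^V$. For each fixed $j\le J$,

$$\mathbb E\big[e^{V(Y_0)-V(Y_j)-\iota}\mid Z\big]\le\int\pi(c)\,e^{V(c)}\,(M^je^{-V})(c)\,dc. \tag{4}$$

In the walk model, $\pi$ is constant. By invariance, the right side equals $1$.

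In the Gaussian model, let the cube have side $A$. Split the right side according to whether $|Y_j-c|\le\sqrt A$.

- On this event, $Y_j$ lies in the concentric cube of side $A+2\sqrt A$. By invariance, the contribution is at most $(1+2/\sqrt A)^D$.
- The complement contributes at most $e^\beta\sup_c\mathbb P_c(|Y_j-c|>\sqrt A)$. Since the drift is bounded by $\beta$, this tends to zero as $A\to\infty$, uniformly in $a$ and $j\le J$.

So (4) is at most $2$ for large $A$. In both models, Jensen's inequality now gives

$$\mathbb E\big[V(Y_0)-V(Y_\tau)-\iota\big]\le\log\sum_{j=0}^J\mathbb E\,e^{V(Y_0)-V(Y_j)-\iota}\le\log(2J+2).$$

Using $\mathbb E\iota\le m/k$ and dividing by $\beta$ proves the lemma. ∎

### A.2 Proof that the Walk Escapes (Lemma 5)

Fix $a$ and the starting point $c$.

**Walk Model.** Let $\Omega=c+B_{R+r}$. The restriction $M_\Omega$ of the Metropolis kernel to $\Omega$ has nonnegative entries and is self-adjoint in $\ell^2(e^V)$. By Perron–Frobenius, its norm is an eigenvalue $1-\zeta$ with an eigenvector $\varphi\ge0$. By Cauchy–Schwarz and $0\le V\le\beta$,

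$$\mathbb P(Y_0,\dots,Y_J\in\Omega)=(M_\Omega^J\mathbf 1)(c)\le e^{-\zeta J}\sqrt{e^\beta|\Omega|}. \tag{5}$$

We will bound $\zeta$ from below. Extend $\varphi$ by zero outside $\Omega$, and normalize it so that $\mu=\varphi^2e^V$ is a probability distribution. Draw $X\sim\mu$ and an independent uniform $s\in S$. Put $X'=X+s$ and $U=V(X)-V(X')$. By (2), $\mathbb EU\le\beta/N$.

The Dirichlet form of $\varphi$ gives

$$2\zeta=\frac1{|S|}\sum_{x,s}\min\{e^{V(x)},e^{V(x+s)}\}\big(\varphi(x)-\varphi(x+s)\big)^2\ \ge\ \mathbb E\Big[\min\{1,e^{-U}\}\Big(1-\frac{\varphi(X')}{\varphi(X)}\Big)^2\Big]. \tag{6}$$

Set $\varepsilon=1/(8N)$ and $\kappa=\log(|S|/\varepsilon)$. Define

$$\tilde\mu=(1-\varepsilon)\mu+\varepsilon\,\mu*\nu_1,\qquad F=\log\frac{\mu(X)}{\tilde\mu(X')}.$$

The distribution $\mu$ is supported in a translate of $B_{R+2r}$. Since entropy is at most cross-entropy, Definition 2 gives

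$$\frac{\beta+1}N=\frac{\mathcal E}N\le H(\mu*\nu_1)-H(\mu)\le\mathbb EF. \tag{7}$$

We always have $F\le\kappa$, because $\tilde\mu(X')\ge\varepsilon\mu(X)/|S|$. Now consider three cases.

- If $U\ge\kappa$, then $F\le U$.
- If $\varphi(X')\ge(1-\varepsilon)\varphi(X)$, then $\tilde\mu(X')\ge(1-\varepsilon)^3\mu(X)e^{-U}$. Hence $F\le U+4\varepsilon$.
- If neither holds, then $F\le\kappa\le U+\kappa+\beta$. In this case the integrand in (6) is at least $e^{-\kappa}\varepsilon^2$. So this case has probability at most $2\zeta|S|/\varepsilon^3$.

Combining the cases,

$$\mathbb EF\le\frac\beta N+\frac1{2N}+2\zeta|S|(8N)^3(\kappa+\beta).$$

Together with (7), this gives

$$\zeta\ge\zeta_0:=\frac1{2048\,N^4|S|(\kappa+\beta)}.$$

Take $J=\lceil\zeta_0^{-1}(\beta+\log|\Omega|+\log(1/\delta))\rceil\le L^C$. Then (5) is at most $\delta$. Each step has length at most $\ell$, which gives the upper bound on $\|Y_\tau-c\|$.

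**Gaussian Model.** Let $\Omega=c+\operatorname{int}B_{R+2r}$. The diffusion killed on leaving $\Omega$ is self-adjoint in $L^2(\Omega,e^V)$. Substituting $\psi=\varphi e^{V/2}$ in its Dirichlet form $\frac12\int|\nabla\varphi|^2e^V$, the bottom $\zeta$ of its spectrum satisfies

$$2\zeta=\inf\Big\{\int\big|\nabla\psi-\tfrac12\psi\nabla V\big|^2:\ \psi\in C_c^\infty(\Omega),\ \int\psi^2=1\Big\}.$$

Fix such a $\psi$, and put $Q=\int|\nabla\psi|^2\ge\mathcal E/2$. Integration by parts and (3) give

$$\int\nabla\psi\cdot\big(\nabla\psi-\tfrac12\psi\nabla V\big)=Q+\frac14\int\psi^2\Delta V\ge Q-\frac\beta2.$$

By Cauchy–Schwarz, the integral in the infimum is at least $(Q-\beta/2)^2/Q$. This expression is increasing for $Q\ge\beta/2$, and equals $1/(2\mathcal E)$ at $Q=\mathcal E/2$. Hence $\zeta\ge1/(4\mathcal E)$.

Write $Y(u)$ for the diffusion at time $u$. By Girsanov's theorem and Itô's formula, its law on $[0,1]$ has density

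$$\exp\Big(\frac{V(Y(1))-V(c)}2-\int_0^1\Big(\frac{\Delta V}4+\frac{|\nabla V|^2}8\Big)(Y(u))\,du\Big)\le e^\beta$$

relative to Brownian motion. So $Y(1)$ has Lebesgue density at most $e^\beta$. Applying the spectral bound from time $1$ onward,

$$\mathbb P\big(Y(u)\in\Omega\text{ for all }u\le T\big)\le e^{2\beta}\operatorname{vol}(\Omega)\,e^{-(T-1)/(4\mathcal E)}.$$

This is at most $\delta$ for $T=1+4\mathcal E\big(2\beta+\log\operatorname{vol}\Omega+\log(1/\delta)\big)$.

Finally, let $h=T/J\le1/(4\beta)$. In one time step, the drift moves the path by at most $1/4$. By Doob's fourth-moment inequality and a union bound, the Brownian part moves by at most $1/2$ within every step, except with probability $CTD^2h$. This is at most $\delta$ once $J$ is a large enough power of $L$.

On this event, the path stays within distance less than $r$ of the last grid point, because $B_r$ contains the unit ball. So the grid point preceding the exit from $\Omega$ is farther than $R+r$ from $c$. The first grid point with this property is within $R+2r=R+r+\ell$ of $c$. ∎

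### A.3 Proof of the Error–Memory Tradeoff (Theorem 3)

**Simulation in the Walk Model.** A query at $y+\xi$, with a uniform noise level, is accepted with probability $f(y)$. At each step, estimate $f$ at the current and proposed points from $n_0$ fresh queries each.

The map $z\mapsto\min\{1,e^z\}$ is $1$-Lipschitz. So the probability of moving changes by at most $\beta/\sqrt{n_0}$. With $n_0=\lceil(\beta J/\delta)^2\rceil$, the simulated and ideal paths are within total variation distance $\delta$.

**Simulation in the Gaussian Model.** Draw $t$ uniformly from $[0,1]$ and $g\sim\mathcal N(0,I)$, and query $y+\sqrt t\,g$. The vector

$$\mathbf 1\{\text{accepted}\}\,\mathbf 1\{t\ge\delta\}\,g/\sqrt t$$

has mean $\nabla f(y)$ and second moment at most $D/\delta$.

Run the Euler scheme $\hat Y$ whose drift $\hat b$ on each time step is $\beta/2$ times an average of $n_0$ such vectors. By Girsanov's theorem, as in Dalalyan (2017), and by (3), the Kullback–Leibler divergence of its path law from the ideal one is at most

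$$\frac12\int_0^T\mathbb E\big|\hat b(u)-\tfrac12\nabla V(\hat Y(u))\big|^2du\ \le\ T\beta^2\Big(\frac D{\delta n_0}+\frac{2hD+h^2\beta^2D/\delta}{\delta^2}\Big).$$

Take $n_0$ and $J$ to be large enough powers of $L$. Pinsker's inequality then bounds the total variation distance by $\delta$.

In both models, the simulation uses at most $L^C$ queries and operations.

**Bounding the Errors.** All probabilities below are averaged over the hard instance. In the ideal process, $\hat X$ is an outlier whenever the following three events hold.

- The conclusion of Lemma 5 holds. This fails with probability at most $2\delta$.
- The final noise satisfies $\|\xi\|\le r$. This fails with probability at most $\eta$.
- Every other prototype is farther than $2R+2r+\ell$ from $c_I$. This fails with probability at most $\eta$, by Assumption 1 or by taking the cube large.

We also have $\mathbb E\,a(\hat X)\ge\mathbb Ef(Y_\tau)$ and $\mathbb Ef(Y_0)\ge1-\mathrm{err}_{\rm I}-\delta$. Put $x=m/k+\log(2J+2)$. Lemma 4 and the simulation bound give

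$$\mathrm{err}_{\rm I}+\mathrm{err}_{\rm II}\ge1-\frac x\beta-4\delta-2\eta.$$

If $x>\beta$, then (1) is trivial. Otherwise $x/\beta\le(x+1)/\mathcal E$, and so $x/\beta+4\delta\le(x+5)/\mathcal E$. Since $J\le L^C$, this proves (1) on average over the prototypes. It therefore holds for some choice of them. ∎

### A.4 Proof of the Matching Upper Bound (Theorem 6 and Corollary 7)

Let $\rho=(R-3r)/2$. Densities are taken with respect to counting or Lebesgue measure.

**Two Reference Densities.** The difference of two normal points from one cluster, given their noise levels, has law $\nu_t$. Here $t<2N$ in the walk model and $t\le2$ in the Gaussian model. We construct a density $\mu$ on $B_\rho$ and a density $\bar\mu$ on $G$ such that, for all these $t$ and independent $U\sim\mu$ and $\xi\sim\nu_t$,

$$F:=\log\frac{\mu(U)}{\bar\mu(U+\xi)}\qquad\text{satisfies}\qquad\mathbb EF\le2\mathcal E(\rho)+\log(2L). \tag{8}$$

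In the walk model, let $\mu$ attain $\mathcal E(\rho)$, and let $\bar\mu=\frac1{2N}\sum_{t<2N}\mu*\nu_t$. For an independent uniform $s\in S$, commutativity and data processing give

$$H(\mu*\nu_{t+1})-H(\mu*\nu_t)=\mathsf I(s;U+s+\xi)\le\mathsf I(s;U+s)=\mathcal E(\rho)/N.$$

Hence $\mathbb EF\le H(\mu*\nu_t)-H(\mu)+\log(2N)$, and (8) follows.

In the Gaussian model, take $\Sigma=I$. Let $\mu=\psi^2$, where $\psi$ is the normalized Dirichlet ground state of $B_\rho$, and let $\bar\mu=\mu*\nu_2$. The ground state of a convex body is log-concave, and convolution preserves log-concavity (Brascamp and Lieb, 1976). So $-\log\bar\mu$ is convex, and adding independent centered noise can only increase its expectation. Thus $\mathbb EF\le H(\mu*\nu_2)-H(\mu)$. Fisher information decreases under convolution, so de Bruijn's identity bounds this difference by $2\mathcal E(\rho)$.

In both models $\mathbb Ee^{-F}\le1$, since $\bar\mu$ is a density. So the negative part of $F$ has mean at most $1$. Markov's inequality gives

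$$\mathbb P(F>F_0)\le\lambda/4,\qquad F_0:=\frac4\lambda\big(2\mathcal E(\rho)+\log(2L)+1\big). \tag{9}$$

**The Detector.** Put $\Gamma=e^{F_0}\log(4/\lambda)$ and $K=\lceil n(q+1)\Gamma/\gamma\rceil$. The seed consists of $n$ independent unit-intensity Poisson processes on $G\times(0,\infty)$. Each point carries an independent uniform label in $\{1,\dots,K\}$.

On the $i$-th training point $z_i$, the detector finds the point $(v_i,\theta_i)$ of the $i$-th process that minimizes $\theta/\mu(z_i-v)$. It stores the label of this point. The memory is $n\log K$, which is within the stated bound.

The detector accepts $x$ if, for some $i$, the $i$-th process has a point with the $i$-th stored label in

$$\mathcal R(x)=\big\{(v,\theta):\ \|x-v\|\le\rho+2r,\ \ \theta\le\Gamma\,\bar\mu(x-v)\big\}.$$

This region has measure at most $\Gamma$.

**Type I Error.** By the Poisson mapping theorem, $U_i=z_i-v_i$ has density $\mu$ and $\Theta_i=\theta_i/\mu(U_i)$ is standard exponential. Their joint law does not depend on the data.

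Let $x$ be a fresh normal point, and let $p_1,\dots,p_k$ be the cluster probabilities. The cluster of $x$ is missing from the training sample with probability $\sum_jp_j(1-p_j)^n\le k/(en)\le\lambda/e$.

Otherwise, let $z_i$ be the first training point from that cluster, and put $\xi=x-z_i$. Let $F$ be formed from $U_i$ and $\xi$ as in (8). Then $(v_i,\theta_i)\in\mathcal R(x)$ provided that

$$\|\xi\|\le2r,\qquad F\le F_0,\qquad\Theta_i\le\log(4/\lambda).$$

These conditions fail with probabilities at most $2\eta$, $\lambda/4$ and $\lambda/4$, the second by (9). Therefore $\mathrm{err}_{\rm I}\le\lambda/e+\lambda/8+\lambda/2<\lambda$.

**Type II Error.** Condition on the training data. Call a point $(v,\theta)$ of the $i$-th process *inner* if $\|z_i-v\|\le\rho$, and *outer* otherwise. The stored labels depend only on inner points.

Consider an ideal detector that ignores outer points. Everything it accepts lies within $2\rho+2r$ of a training point. Except with probability $n\eta$, every training point lies within $r$ of its prototype. In that case the ideal detector accepts no outlier, since $2\rho+3r=R$.

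Run the attacker against the ideal detector. Its $q$ queries and its output are independent of the outer points. For each of these $q+1$ points $x$ and each $i$, the region $\mathcal R(x)$ contains an outer point with the $i$-th stored label with probability at most $\Gamma/K$. So with probability at least $1-\gamma$ this never happens. The real and ideal detectors then give the same answers throughout, and $\mathrm{err}_{\rm II}\le\gamma+n\eta$.

**Proof of Corollary 7.** The lower bound follows from (1), since $1-2\lambda-2\eta\ge1/3$. The upper bound is Theorem 6 with $\gamma=\lambda/2$, since $n\eta\le\lambda/4$. For a norm and $R\ge6r$, the ratio of the two confined entropies is $\big(2(R+2r)/(R-3r)\big)^2\le(16/3)^2<29$. ∎

### A.5 Proof of the Values of the Confined Entropy (Proposition 8 and Corollary 9)

*Part 1.* The problem separates over coordinates. The principal Dirichlet eigenvalue of $[-R_i,R_i]$ is $\pi^2/(4R_i^2)$.

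*Part 2.* Rotate so that $\Sigma=\operatorname{diag}(\sigma_i^2)$. For an admissible $\psi$, integration by parts gives $1=-2\int x_i\psi\,\partial_i\psi$. Multiply by $\sigma_i$, sum over $i$, and apply Cauchy–Schwarz:

$$\sum_i\sigma_i\le2\rho\Big(\sum_i\sigma_i^2\int(\partial_i\psi)^2\Big)^{1/2}.$$

This is the lower bound. For the upper bound, apply Part 1 to the inscribed box with $R_i^2=\rho^2\sigma_i/\sum_j\sigma_j$.

*Part 3.* The ball contains a cube of half-side $\rho D^{-1/p}$, so Part 1 gives the upper bound. The Euclidean ball of the same volume has radius $\Theta(\rho D^{1/2-1/p})$. By the Faber–Krahn inequality, it has the least principal eigenvalue among sets of that volume. Part 2 then gives the lower bound.

*Part 4.* For the upper bound, take $\mu$ uniform on the strings of weight $\rho$. Then $\mu*\nu_1$ is supported on weights $\rho\pm1$. So the entropy increases by at most

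$$\log\Big(\frac{D-\rho}{\rho+1}+\frac\rho{D-\rho+1}\Big)\le\log\frac D\rho.$$

For the lower bound, let $\mu$ be any distribution on $B_\rho$, and let $\mu_s$ be its translate by $s$. Two applications of Jensen's inequality, followed by Cauchy–Schwarz, give

$$H(\mu*\nu_1)-H(\mu)=\mathbb E_s\,\mathrm{KL}(\mu_s\,\|\,\mu*\nu_1)\ge-2\log\big\langle P_1\sqrt\mu,\sqrt{\mu*\nu_1}\big\rangle\ge-2\log\|P_1\sqrt\mu\|_2.$$

The function $P_1\sqrt\mu$ is supported in $B_{\rho+1}$. On that ball, $P_1=(A+A^\top)/D$, where $A$ raises the weight by one. The block of $A$ from weight $j-1$ to weight $j$ is the adjacency matrix of a biregular graph, and has norm $\sqrt{j(D-j+1)}$. These blocks have orthogonal domains and orthogonal ranges. Hence $\|P_1\sqrt\mu\|_2\le2\sqrt{(\rho+1)(D-\rho)}/D$, as required.

*Corollary 9.* Take $k=1$, $N=r+1$ and $\eta=0$, so that $L=O(D)$. Store the hash of the prototype, and accept a query when the rule answers "near". This is a frozen detector with $m=b\log2$, and both its errors are at most $\lambda$. Apply Theorem 3 with the lower bound of Part 4. ∎

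### A.6 Proof of the Results on Lifelong Updating (Corollary 10 and Proposition 11)

**Corollary 10.** Let $n_1=\lceil(u+1)/\gamma\rceil$, and draw $i$ uniformly from $\{1,\dots,n_1\}$. Run the attack of Theorem 3 a total of $i$ times with fresh randomness, and return the last output.

The state at the start of run $i$ takes at most $e^m$ values. So it defines a frozen detector with Type I error at most $\lambda$. The proof of Theorem 3 allows this state to depend on the prototypes, and it uses the same prior for every $i$. Hence (1) applies, on average over that prior.

The real run agrees with the run against this frozen copy unless the state changes during run $i$. At most $u$ of the $n_1$ runs contain a change. So this has probability at most $u/n_1\le\gamma$. ∎

**Proposition 11.** We use Theorem 1.3 of Gribelyuk et al. (2026). It concerns an adaptively chosen stream of $\operatorname{poly}(n)$ insertions and deletions to a vector in $\mathbb Z^n$. It gives an algorithm with $\operatorname{poly}(1/\varepsilon,\log n)$ bits that, with high probability in $n$, estimates the squared Euclidean norm within a factor $1\pm\varepsilon$ at all times.

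A *tester* for a point $z$ is a copy of this algorithm with $\varepsilon=1/4$, initialized with the vector $-z$. On a query $x$, it inserts $x$, reads an estimate of the Hamming distance $|x-z|^2$, and deletes $x$. It accepts if the estimate is at most $3r$.

Pad the dimension to $\operatorname{poly}(DT/\gamma)$. At most $T$ testers are ever created. So with probability at least $1-\gamma$, all of them accept every query within $2r$ and reject every query beyond $4r$.

The detector holds at most $k$ testers and raises an alarm when none accepts. After a false alarm, it creates a tester for that point, evicting the oldest if necessary. It discards each tester after the following $E=\lceil k/\lambda\rceil$ rounds. Part 2 is then immediate.

For Part 1, split $\mathcal I$ into $\lceil|\mathcal I|/E\rceil$ windows of length at most $E$. A tester created in a window does not expire within it, and it survives the next $k-1$ insertions. So the first $k$ false alarms in a window are pairwise more than $2r$ apart, and belong to distinct prototypes. After them, every normal point in the window is accepted. The total is at most $k\lceil|\mathcal I|/E\rceil\le\lambda|\mathcal I|+k$. ∎
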